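\documentclass[10pt,a4paper]{article}
\usepackage[body={15.4cm,23.6cm},top=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=magenta,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zx}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Risk Sensitive Portfolio Optimization with Default Contagion:\\
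The Optimal Order of Regime-Switching Approximations\\
to a Smooth Independent Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a regime-switching market can replace a diffusion factor market in finite-horizon risk sensitive portfolio optimization with default contagion. The factor is $d$-dimensional and independent of the Brownian motion driving the stocks. All coefficients are nondegenerate, smooth and bounded with their derivatives, and those of the market may depend on time. Each regime stands for one value of the factor, and at most $n$ regimes are allowed per unit cube. The usual grid chains give an error $O(n^{-2/d})$. We construct continuous-time chains, chosen independently of the market, which reproduce the optimal value with error $O(n^{-6/d})$, and the entire value function and the optimal strategy with error $O(n^{-3/d})$. The rates for the optimal value and the value function are both optimal: on a fixed finite family of one-stock markets with time-dependent coefficients, no chain does better. The barrier at order six is caused by default risk. When no defaultable stock is present, any prescribed order can be attained for the optimal value.
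\end{abstract}

\section{Introduction}

Changing market conditions are usually modeled in one of two ways. In a factor model the coefficients are functions of a diffusion, as in the risk sensitive theory of Bielecki and Pliska~\cite{BP}. In a regime-switching model they are functions of a continuous-time Markov chain. Both descriptions have been combined with default contagion. Bo and Capponi~\cite{BC} treat diffusion factors, Bo, Liao and Yu~\cite{BLY} solve the risk sensitive problem with countably many regimes, and Sun, Wang and Yan~\cite{SWY} study investment and consumption under regime switching. The motivation given in \cite{BLY} for infinitely many regimes is that they arise from discretizing a continuous factor. That paper estimates the error of cutting a given countable chain down to a finite one. It leaves aside the prior question of how well a chain can stand in for the factor at all.

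Much is known about particular chains. Kushner and Dupuis~\cite{KD} develop the general convergence theory for control problems, and Mijatovi\'c and Pistorius~\cite{MP} use continuous-time chains for option pricing. The benchmark is second order in the mesh size, that is, $n^{-2/d}$ for $n$ states per unit cube. Mijatovi\'c, Vidmar and Jacka~\cite{MVJ} obtain this sharp order for lattice approximations of Brownian motion with drift. Zhang and Li~\cite{ZL} give grid design principles that secure it, and go beyond it by extrapolation. An extrapolated number, however, is no longer the value of a regime-switching market. In the negative direction, Reisinger~\cite{Rei} shows that chains for correlated diffusions may need wide stencils, and Aznagulov~\cite{Azn} bounds from below the number of states of reversible chains with two prescribed relaxation modes.

These results do not identify the best accuracy over all chains of a given size, and to our knowledge it has not been identified for a portfolio problem. We answer the question for the credit market of \cite{BLY}. Our standing assumptions are that the factor is independent of the Brownian motion of the stocks, and that the coefficients are nondegenerate, smooth and bounded with all derivatives. The chain is any non-explosive one. Each regime carries a value of the factor, called its label, at which the market coefficients are evaluated.

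There are two main results. Theorem~\ref{thm:upper} shows that second order is far from optimal. One sequence of chains serves all markets, horizons and risk sensitivities $\theta>0$, with error $O(n^{-6/d})$ in the optimal value and $O(n^{-3/d})$ in the value function and the strategy at all regimes. Theorem~\ref{thm:lower} shows that the rates for the optimal value and the value function cannot be improved, even on a fixed finite family of one-stock markets with time-dependent coefficients. Thus accuracy $\varepsilon$ in the optimal value requires, in the worst case, exactly the order $\varepsilon^{-d/6}$ of regimes per unit cube. This is the cube root of the number used by a second-order grid. Without defaultable stocks, the same construction reaches any prescribed order for the optimal value.

The exponents have a simple explanation. A chain with mesh $h$ can match the drift and covariance of the factor exactly, but its jumps have a positive fourth moment. We cancel this on average by skewing the jumps according to the recent path. Forecasts made from the current regime then differ from those of the diffusion by order $h^3$, and we prove that such a discrepancy is unavoidable. Without default, the investor is myopic and has no use for forecasts. A defaultable stock, by contrast, hedges against the loss of future investment opportunities. A forecast discrepancy of size $h^3$ is then exploited, and is worth order $h^6$.

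Several ingredients have earlier sources. Matching iterated integrals by convexity is the principle of cubature on Wiener space (Lyons and Victoir~\cite{LV}). Martingales with deterministic predictable variation and path-dependent skewness go back to Az\'ema and \'Emery~\cite{Eme}. Convergence faster than the local truncation error is known as supra-convergence (Kreiss et al.~\cite{KMSWW}). The fact that optimal values depend on conditional laws, and not only on path laws, underlies the adapted distances of Backhoff-Veraguas et al.~\cite{BBBE}.

Section~\ref{sec:model} introduces the factor and regime versions of the market. Section~\ref{sec:opt} states the optimization problem and its dynamic programming equations (DPEs). Section~\ref{sec:main} contains the main theorems, their proofs and an explicit example. Two standard facts are proved in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

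We write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives, and $\one$ for a vector of ones. Positive constants $c,C$ may change from line to line. They never depend on the size of the chain.

\subsection{Factor Process and Regime-Switching Process}

The factor $Y$ is a diffusion in $\R^d$ with $Y(0)=0$ and generator
\[
\cL f=\tfrac12{\rm tr}(a\nabla^2f)+b^\top\nabla f .
\]
We assume the following throughout.
\begin{itemize}
\item[(C.1)] $a,b\in C_b^\infty(\R^d)$, and $a$ takes values in a compact set $\cA$ of positive definite matrices.
\end{itemize}

\begin{definition}\label{def:regime}
A regime model consists of a finite or countable set $I$ of regimes, a conservative non-explosive generator $Q$ on $I$, an initial law $\nu$, and labels $y_i\in\R^d$ for $i\in I$. We denote the chain by $\xi$ and its label process by $\eta(t)=y_{\xi(t)}$. The model has size at most $n$ if, for every closed cube of side one, at most $n$ regimes have their label in that cube.
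\end{definition}

Several regimes may share a label, and each of them is counted. No bound on the jump rates or on the jump lengths is imposed.

\subsection{Credit Risk Model and Price Processes}

Fix a horizon $T>0$. A \emph{market} consists of a number $N\geq1$ of stocks and the following functions of $(t,y)\in[0,T]\times\R^d$: an interest rate $r\geq0$, a drift vector $\mu$, a volatility matrix $\sigma$, and default intensities $\lambda_j(t,y,z)$ for $1\leq j\leq N$ and $z\in\cS:=\{0,1\}^N$. Every market is required to satisfy:
\begin{itemize}
\item[(C.2)] All these functions belong to $C_b^\infty([0,T]\times\R^d)$, the matrix $\sigma\sigma^\top$ is uniformly positive definite, and the $\lambda_j$ are bounded away from zero.
\end{itemize}

In the \emph{factor version} of a market the coefficients are evaluated at $(t,Y(t))$. In the \emph{regime version} they are evaluated at $(t,\eta(t))$. The latter is the model of \cite{BLY}, with time dependence allowed.

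The default indicator process $Z$ takes values in $\cS$. If $z_j=0$, it jumps at rate $\lambda_j$ from $z$ to the state $z^j$ in which the $j$-th entry is flipped. It is constructed in the usual way from independent exponential variables. Contagion enters through the dependence of $\lambda_j$ on $z$. With $M_j(t)=Z_j(t)-\int_0^t(1-Z_j)\lambda_j\,ds$, the stock prices satisfy
\[
d\tilde P(t)={\rm diag}(\tilde P(t-))\,[\mu\,dt+\sigma\,dW(t)-dM(t)],
\]
where $W$ is a Brownian motion independent of $Y$, respectively of $\xi$. The investor observes $W$, $Z$ and the factor $Y$, respectively the regime $\xi$.

\section{Dynamic Optimization Problem}\label{sec:opt}

\subsection{Formulation of the Portfolio Problem}

Fix a risk sensitivity $\theta>0$ and put $p=\theta/2$. A strategy $\pi$ is admissible if it is predictable, takes values in some compact subset of $U=(-\infty,1)^N$, and has $\pi_j=0$ after the default of stock $j$. Its wealth satisfies
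\[
dX^\pi(t)=X^\pi(t-)\big\{[r+\pi^\top(\mu-r\one)]dt+\pi^\top\sigma\,dW(t)-\pi^\top dM(t)\big\}.
\]
In the factor version we set
\[
\varphi(t,y,z)=\inf_\pi\Ex_{t,y,z}\big[(X^\pi(T)/X^\pi(t))^{-p}\big],\qquad V=-\tfrac1p\log\varphi .
\]
The functions $\varphi^Q(t,i,z)$ and $V^Q(t,i,z)$ of the regime version are defined in the same way. Its optimal value under the initial law is
\[
V^Q(\nu,z)=-\tfrac1p\log\sum_{i\in I}\nu_i\varphi^Q(0,i,z).
\]
We measure the error in the optimal value, and in the entire value function, by
\[
\cE_0=\max_{z\in\cS}|V^Q(\nu,z)-V(0,0,z)|,\qquad
\cE_\infty=\cE_0+\sup_{t,i,z}|V^Q(t,i,z)-V(t,y_i,z)| .
\]

\subsection{Dynamic Programming Equations}

For $x\in(0,\infty)^{\cS}$, let $F_z(t,y,x)$ be the infimum of
\begin{align}\label{eq:H}
\tilde H(\pi)={}&\Big\{-pr-p\pi^\top(\mu-r\one)+\frac{p(1+p)}2|\sigma^\top\pi|^2-\sum_{j:z_j=0}\lambda_j(1+p\pi_j)\Big\}x_z\nonumber\\
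&+\sum_{j:z_j=0}\lambda_j(1-\pi_j)^{-p}x_{z^j}
\end{align}
over all $\pi\in U$ with $\pi_j=0$ whenever $z_j=1$. We regard $F$, $\varphi(t,y)$ and $\varphi^Q(t,i)$ as vectors indexed by $z$. The next lemma is of the same kind as the existence and verification results in \cite{BC,BLY}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:dpe}
For each market there is $c_\varphi\in(0,1)$ such that the following holds for every regime model.
\begin{itemize}
\item[(i)] On $[0,T]\times\R^d\times[c_\varphi,1]^{\cS}$, the function \eqref{eq:H} has a unique minimizer $\hat\pi_z(t,y,x)$, and $\hat\pi,F\in C_b^\infty$.
\item[(ii)] The entries of $\varphi$ and $\varphi^Q$ lie in $[c_\varphi,1]$. The feedback strategies
\[
\pi^*(t,y,z)=\hat\pi_z(t,y,\varphi(t,y)),\qquad \pi^Q(t,i,z)=\hat\pi_z(t,y_i,\varphi^Q(t,i))
\]
are optimal, and
\begin{equation}\label{eq:dpeQ}
\varphi^Q(t,i)=\one+\Ex_{t,i}\int_t^TF\big(s,\eta(s),\varphi^Q(s,\xi(s))\big)ds .
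\end{equation}
\item[(iii)] $\varphi$ is the unique $C_b^\infty$ solution, with positive entries bounded away from zero, of
\begin{equation}\label{eq:dpe}
\partial_t\varphi+\cL\varphi+F(t,y,\varphi)=0,\qquad \varphi(T,\cdot)=\one .
\end{equation}
\end{itemize}
\end{lemma}

By (ii), differences of the functions $V$ and of the functions $\varphi$ are comparable, and we pass freely between them. In the state $z=\one$ no stock is left, and $F_z=-prx_z$ is linear. A market of default-free stocks leads to the same linear equation, with $r$ increased by the squared Sharpe ratio divided by $2(1+p)$.

\section{Main Results and Their Proofs}\label{sec:main}

\begin{theorem}\label{thm:upper}
Assume {\rm(C.1)} and fix an integer $J\geq6$. For each $n\geq1$ there is a regime model of size at most $n$, depending only on $a,b,J,n$, with the following property. For every $T>0$, every $\theta>0$ and every market satisfying {\rm(C.2)}, there is $C$ such that for all $n$,
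\[
\cE_0\leq Cn^{-6/d},\qquad \cE_\infty+\sup_{t,i,z}|\pi^Q(t,i,z)-\pi^*(t,y_i,z)|\leq Cn^{-3/d}.
\]
Moreover, in the state without defaultable stocks, $|V^Q(\nu,\one)-V(0,0,\one)|\leq Cn^{-J/d}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume {\rm(C.1)} and fix $T,\theta>0$. There are $c>0$ and a finite family $\mathfrak M$ of one-stock markets, with time-dependent coefficients satisfying {\rm(C.2)}, such that for every $n\geq1$ and every regime model of size at most $n$,
\[
\max_{\mathfrak M}\cE_0\geq cn^{-6/d},\qquad \max_{\mathfrak M}\cE_\infty\geq cn^{-3/d}.
\]
\end{theorem}

We build the chains in Section~\ref{sec:constr}, prove Theorem~\ref{thm:upper} in Section~\ref{sec:error}, and prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\subsection{Construction of the Regime-Switching Process}\label{sec:constr}

Let $\cV_0=\{0,1,2,3\}^d\setminus\{0\}$. This set contains the coordinate vectors $\mathbf e_k$. Lemma~\ref{lem:MW} gives a finite set $\cV\subset\Zx^d\setminus\{0\}$ containing $\cV_0\cup2\cV_0$, and continuous functions $\alpha_v\geq0$ on $\cA$, such that
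\begin{equation}\label{eq:MW}
\bar a=\sum_{v\in\cV}\alpha_v(\bar a)vv^\top\quad(\bar a\in\cA),\qquad \alpha_v\geq\alpha_0>0\quad(v\in\cV_0\cup2\cV_0).
\end{equation}
For $\delta>0$ and $v\in\cV_0$ define
\begin{align*}
\cL_\delta f(y)&=\sum_{v'\in\cV}\alpha_{v'}(a(y))\frac{f(y+\delta v')-2f(y)+f(y-\delta v')}{2\delta^2}
+\sum_{k=1}^db_k(y)\frac{f(y+\delta\mathbf e_k)-f(y-\delta\mathbf e_k)}{2\delta},\\
D_{\delta,v}f(y)&=\frac{f(y+2\delta v)-2f(y+\delta v)+2f(y-\delta v)-f(y-2\delta v)}{\delta^2}.
\end{align*}
The first operator is the usual second-order scheme. The second changes the skewness: it annihilates quadratic polynomials, and $D_{\delta,v}f=2\delta\,\partial_v^3f+O(\delta^3)$.

Put $\vartheta_0=\alpha_0/8$. If $|\vartheta|\leq\vartheta_0$ and $2\delta\|b\|_\infty\leq\alpha_0$, then $\cL_\delta+\vartheta D_{\delta,v}$ has nonnegative jump rates and is therefore a Markov generator. It agrees with $\cL$ on quadratic polynomials, so for $\delta\leq1$,
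\begin{equation}\label{eq:cons}
|(\cL_\delta+\vartheta D_{\delta,v}-\cL)f(y)|\leq C\delta\sup_{|y'-y|\leq C\delta}|\nabla^3f(y')| .
\end{equation}

We now let the skewness depend on the past. A \emph{rule} is a quadruple $\varrho=(m,k,v,\psi)$. Here $m\geq1$ and $k\geq0$ are integers, $v\in\cV_0$, and $\psi:(\R^d)^{k+1}\to[-\vartheta_0,\vartheta_0]$ is continuous and has a common integer period in all its scalar variables.

The \emph{run} of $\varrho$ from $y$ at a small scale $h$ is the jump process $t\mapsto y+hX(t/h^2)$, with $X(0)=0$, defined as follows. Let $u_1<u_2<\cdots$ be the ticks of an independent Poisson clock of rate one. Set
\[
\vartheta(u)=\psi\big(X(u_1),\ldots,X(u_k),X(u)\big)
\]
if exactly $k$ ticks have occurred by time $u$, and $\vartheta(u)=0$ otherwise. At time $t=h^2u$ the run jumps according to $\cL_\delta+\vartheta(u)D_{\delta,v}$, where $\delta=h/m$.

For a function $g$ of the rescaled displacement, the defect of the run is
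\[
\cD_ug=h^2\Big[(\cL_\delta+\vartheta(u)D_{\delta,v}-\cL)\,g\Big(\frac{\cdot-y}h\Big)\Big]\big(y+hX(u)\big).
\]
By \eqref{eq:cons},
\begin{equation}\label{eq:defect}
|\cD_ug|\leq C\sup_{|x-X(u)|\leq C}|\nabla^3g(x)| .
\end{equation}
For a word $w=(w_1,\ldots,w_l)$ whose letters are multi-indices, put
\[
P_w(u)=\int_{0<s_1<\cdots<s_l<u}X(s_1)^{w_1}\cdots X(s_l)^{w_l}\,ds_1\cdots ds_l,\qquad P_\emptyset=1 .
\]
The moments which we shall cancel are indexed by a word $w$ and a multi-index $\gamma$:
\[
\mathsf M_{w,\gamma}(\varrho;h,y)=\Ex\int_0^\infty e^{-u}P_w(u)\,\cD_ux^\gamma\,du .
\]

\begin{lemma}\label{lem:match}
Let $\cW$ be a finite set of pairs $(w,\gamma)$ with $|\gamma|\geq3$. There are $h_0\in(0,1]$ and a finite set $\mathfrak R$ of rules such that, for all $h\leq h_0$ and $y\in\R^d$, some probability vector $\beta(h,y)$ on $\mathfrak R$ satisfies
\begin{equation}\label{eq:match}
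\sum_{\varrho\in\mathfrak R}\beta_\varrho(h,y)\,\mathsf M_{w,\gamma}(\varrho;h,y)=0\qquad\text{for all }(w,\gamma)\in\cW .
\end{equation}
\end{lemma}

\begin{proof}
For $\bar a\in\cA$, let $\mathsf M(\varrho;\bar a)\in\R^{\cW}$ be the vector of moments for the frozen coefficients $a\equiv\bar a$, $b\equiv0$. It does not depend on $h$ or $y$. We first claim that $0$ is an interior point of the convex hull of these vectors as $\varrho$ ranges over all rules.

Suppose not. Then there is a nonzero $\mathsf c\in\R^{\cW}$ with $\langle\mathsf c,\mathsf M(\varrho;\bar a)\rangle\geq0$ for every rule. Put $g_w(x)=\sum_\gamma\mathsf c_{w,\gamma}x^\gamma$. Fix $(k,v,\psi)$ and let $m\to\infty$. Taylor's formula gives
\[
m\,\cD_ug_w=2\vartheta(u)\,\partial_v^3g_w(X(u))+O\big(m^{-1}(1+|X(u)|)^C\big).
\]
Conditionally on the clock, $X$ is a martingale with predictable covariation $\bar au$ and jumps of size $O(1/m)$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, it converges in law to a Brownian motion $B$ with covariance $\bar a$. By Burkholder's inequality, each moment of $\sup_{s\leq u}|X(s)|$ is bounded by a polynomial in $u$, uniformly in $m$. We may therefore pass to the limit in $m\langle\mathsf c,\mathsf M(\varrho;\bar a)\rangle\geq0$.

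Let $\Xi(u)=\sum_wP_w(u)\,\partial_v^3g_w(B(u))$, where $P_w$ is now computed along $B$. The probability that the ticks in $[0,u]$ number exactly $k$ and fall in $ds_1,\ldots,ds_k$ is $e^{-u}ds_1\cdots ds_k$. Applying the limiting inequality to both $\psi$ and $-\psi$, we obtain
\begin{equation}\label{eq:orth}
\int_0^\infty e^{-2u}\,\Ex\Big[\Xi(u)\int_{0<s_1<\cdots<s_k<u}\psi\big(B(s_1),\ldots,B(s_k),B(u)\big)ds_1\cdots ds_k\Big]du=0 .
\end{equation}
By linearity, the bound $|\psi|\leq\vartheta_0$ can be dropped. The identity also extends to polynomials $\psi$: replace every scalar variable $x$ by $\frac L{2\pi}\sin\frac{2\pi x}L$, let the integer $L$ tend to infinity, and use dominated convergence. Now take
\[
\psi_k(x_1,\ldots,x_k,x)=\sum_{w\text{ of length }k}x_1^{w_1}\cdots x_k^{w_k}\,\partial_v^3g_w(x)
\]
in \eqref{eq:orth} and sum over $k$. The result is $\int_0^\infty e^{-2u}\,\Ex[\Xi(u)^2]du=0$.

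The functional $\Xi(u)$ is continuous in $u$ and in the path, and the law of $B$ has full support. Hence $\Xi(u)$ vanishes for every $u$ on every continuous path from the origin. By bounded convergence it also vanishes on step paths with an arbitrary terminal value. Take a path with values $x_1,\ldots,x_k$ on successive intervals of lengths $t_1,\ldots,t_k$, and with terminal value $x$. Then $\Xi$ is a polynomial in $(t_1,\ldots,t_k)$. Its constant term is $\psi_0(x)$, and the coefficient of $t_1\cdots t_k$ is $\psi_k(x_1,\ldots,x_k,x)$. Thus all $\psi_k$ vanish, and $\partial_v^3g_w\equiv0$ for all $w$ and all $v\in\cV_0$.

A cubic polynomial in $v$ that vanishes on $\{0,1,2,3\}^d$ is zero, so $\nabla^3g_w\equiv0$. Since $g_w$ contains only monomials of degree at least three, $\mathsf c=0$. This contradiction proves the claim.

It follows that $0$ is interior to the convex hull of finitely many of the vectors $\mathsf M(\varrho;\bar a)$, and this persists under small perturbations of those vectors. For a fixed rule,
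\[
\mathsf M(\varrho;h,y)\to\mathsf M(\varrho;\bar a)\qquad\text{as }h\to0\text{ and }a(y)\to\bar a .
\]
Indeed, $X$ has a fixed finite set of possible jumps, whose rates are bounded and converge locally uniformly because $a$ is Lipschitz and $b$ is bounded. All these processes can be obtained by thinning one Poisson process, and dominated convergence applies. Hence one finite set of rules yields \eqref{eq:match} for all small $h$ and all $y$ with $a(y)$ near $\bar a$. A finite cover of $\cA$ completes the proof.
\end{proof}

We can now define the chain. Put $K=2J$. Let $\cW$ consist of all $(w,\gamma)$ such that $3\leq|\gamma|\leq K+2$, the word $w$ has length at most $(K+2)^2$, and its letters have order at most $K$. Take $\mathfrak R$ and $\beta$ from Lemma~\ref{lem:match}, and let $h\leq h_0$.

Time is divided into \emph{cycles} by an independent Poisson clock of rate $h^{-2}$. At the start of a cycle, with current label $y$, a rule is drawn from $\beta(h,y)$. It is run from $y$ until the cycle ends. The first cycle starts at time $0$ from the label $0$, which defines $\nu$.

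A regime records the label, the rule in force, and the number of ticks of the run, capped at $k+1$. It also records the values of $X$ at the first $k$ ticks (as they occur) and at the present time, all modulo the period of $\psi$. These data form a time-homogeneous Markov chain. The labels lie in $(h/m_*)\Zx^d$, where $m_*$ is a common multiple of the integers $m$ occurring in $\mathfrak R$. The other data range over a finite set that does not depend on $h$. Therefore
\begin{equation}\label{eq:size}
\text{the size is at most }C_*h^{-d},\qquad\text{and}\qquad\sup_i|q_{ii}|\leq C_*h^{-2}.
\end{equation}

\subsection{Error Estimates}\label{sec:error}

Let $g$ be a vector-valued function and $A$ a matrix-valued function, both in $C_b^\infty([0,\infty)\times\R^d)$. We identify a function of the label with the corresponding function of the regime. Define the residual $R$ and the weight $\Gamma$ by
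\[
R(s)=\big[(Q-\cL)g(s,\cdot)\big](\xi(s)),\qquad
\partial_s\Gamma(t,s)=\Gamma(t,s)A(s,\eta(s)),\quad\Gamma(t,t)={\rm Id}.
\]
By \eqref{eq:cons}, $|R|\leq Ch$. The point is that averages of $R$ are much smaller. Throughout this subsection $h$ is sufficiently small, depending on $A$ and $T$.

\begin{lemma}\label{lem:cycle}
Let $\chi$ be smooth with $|\chi^{(j)}|\leq Ch^{-3j/2}$ for $0\leq j\leq K+1$. If a cycle starts at time $t$ from the label $y$ and ends at time $\tau$, then, uniformly in $(t,y)$,
\[
\Big|\Ex\int_t^\tau\chi(s)\Gamma(t,s)R(s)\,ds\Big|\leq Ch^{J+3}.
\]
\end{lemma}

\begin{proof}
The length of the cycle is independent of the run, so the expectation equals
\begin{equation}\label{eq:cycle}
\sum_\varrho\beta_\varrho(h,y)\,\Ex\int_0^\infty e^{-u}\,\chi(t+h^2u)\,\Gamma(t,t+h^2u)\,\cD_u\big[g(t+h^2u,y+h\,\cdot)\big]\,du .
\end{equation}
Put $\Lambda(u)=(1+u+\sup_{s\leq u}|X(s)|)^Ce^{Ch^2u}$. Since $X$ has bounded jumps and bounded jump rates, $\int_0^\infty e^{-u}\Ex\Lambda(u)du$ is bounded for small $h$. We expand the three factors in \eqref{eq:cycle}.

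First, replace $\chi(t+h^2u)$ by its Taylor polynomial of degree $K$ at $t$. The error is $O(h^{(K+1)/2}\Lambda)$.

Second, write $\Gamma$ as the series of iterated time integrals of $A$ and keep the terms with at most $K$ factors. In each factor, replace $A(t+h^2s,y+hX(s))$ by its Taylor polynomial of total degree $K$ at $(t,y)$. The error is $O(h^{K+1}\Lambda)$.

Third, replace $g$ by its Taylor polynomial of total degree $K+2$ at $(t,y)$. By \eqref{eq:defect}, the last factor in \eqref{eq:cycle} is $O(h^3)$, and the replacement changes it by $O(h^{K+3}\Lambda)$.

Together these replacements change \eqref{eq:cycle} by $O(h^{3+(K+1)/2})=O(h^{J+3})$. Every power of a time variable is itself an iterated integral of the constant $1$, so it can be absorbed by inserting zero letters into a word. The remaining integrand is therefore $e^{-u}$ times a linear combination of products $P_w(u)\cD_ux^\gamma$, with deterministic coefficients that do not depend on $\varrho$. The terms with $|\gamma|\leq2$ vanish by \eqref{eq:defect}. The others have $(w,\gamma)\in\cW$ and are cancelled by \eqref{eq:match}.
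\end{proof}

\begin{proposition}\label{prop:resid}
The chain of Section~\ref{sec:constr} satisfies
\begin{equation}\label{eq:resid}
\sup_{t\leq T,\ i\in I}\Big|\Ex_{t,i}\int_t^TR(s)ds\Big|\leq Ch^3,\qquad
\Big|\Ex_\nu\int_0^T\Gamma(0,s)R(s)ds\Big|\leq Ch^J .
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau_1<\tau_2<\cdots$ be the starting times of cycles after $t$, and let $\tau_*$ be the first of them after $T$. Then
\[
\int_t^TR\,ds=\int_t^{\tau_1}R\,ds+\sum_{l:\tau_l\leq T}\int_{\tau_l}^{\tau_{l+1}}R\,ds-\int_T^{\tau_*}R\,ds .
\]
The first and last intervals have mean length $h^2$ and contribute $O(h^3)$. The sum has at most $Th^{-2}$ terms on average. Each term has conditional mean $O(h^{J+3})$, by Lemma~\ref{lem:cycle} with $A=0$ and $\chi=1$. This proves the first estimate.

Under $\nu$ there is no incomplete cycle at the start. To handle the cycle that is cut at $T$, we smooth the horizon. Put $\Delta(s)=\Ex_\nu[\Gamma(0,s)R(s)]$ and $\ell=h^{3/2}$. Choose a smooth function $\chi_0$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, such that
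\begin{equation}\label{eq:vanish}
\int_{-1}^1\big(\chi_0(s)-1_{\{s\leq0\}}\big)s^j\,ds=0,\qquad 0\leq j<K .
\end{equation}
This is possible because finitely many moments of a function in $C_c^\infty(-1,1)$ can be prescribed freely. Let $\chi(s)=\chi_0((s-T)/\ell)$. Sum Lemma~\ref{lem:cycle} over the cycles starting before $T+1$, using $\Gamma(0,s)=\Gamma(0,\tau_l)\Gamma(\tau_l,s)$. This gives
\begin{equation}\label{eq:smoothcut}
\Big|\int_0^\infty\chi(s)\Delta(s)ds\Big|\leq Ch^{J+1}.
\end{equation}

We next show that
\begin{equation}\label{eq:timereg}
|\Delta^{(K)}(s)|\leq Ch^{1-K},\qquad T/2\leq s\leq T+1 .
\end{equation}
By \eqref{eq:size}, $\xi$ can be realized as a discrete-time chain that moves at the points of a Poisson process of rate $\bar q=C_*h^{-2}$. Let $\mathsf p_l(x)=e^{-x}x^l/l!$. Conditioning on the number of points in $[0,s]$ gives
\[
\Delta(s)=\sum_{l\geq0}\mathsf p_l(\bar qs)\Psi_l(s),\qquad\Psi_l(s)=\Ex_\nu[\Gamma(0,s)R(s)\mid l\text{ points}] .
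\]
Given $l$, the law of the path $(\xi(su))_{0\leq u\leq1}$ does not depend on $s$. Fix such a path, with labels $\tilde\eta(u)$. Then $\Gamma(0,s)$ is the value at $u=1$ of the solution of a linear equation with coefficient $sA(su,\tilde\eta(u))$. Its derivatives in $s$ are bounded uniformly in the path. The derivatives of $R(s)$ in $s$ are $O(h)$, by \eqref{eq:cons} applied to the time derivatives of $g$. Hence $|\Psi_l^{(j)}|\leq Ch$ for $j\leq K$, uniformly in $l$.

For the Poisson weights, differentiate the identity
\[
\sum_l\frac{\mathsf p_l(x+x')\,\mathsf p_l(x+x'')}{\mathsf p_l(x)}=e^{x'x''/x}
\]
$j$ times in each of $x'$ and $x''$ at zero. With the Cauchy--Schwarz inequality this yields $\sum_l|\mathsf p_l^{(j)}(x)|\leq(j!/x^j)^{1/2}$. Therefore $\sum_l|\partial_s^j\mathsf p_l(\bar qs)|\leq C(\bar q/s)^{j/2}\leq Ch^{-j}$, and Leibniz's rule gives \eqref{eq:timereg}.

Finally, expand $\Delta$ at $T$ and use \eqref{eq:vanish} and \eqref{eq:timereg}:
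\[
\Big|\int_0^\infty\big(\chi(s)-1_{\{s\leq T\}}\big)\Delta(s)ds\Big|\leq C\ell^{K+1}h^{1-K}\leq Ch^{K/2}=Ch^J .
\]
Together with \eqref{eq:smoothcut}, this is the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the chain above with $h=(C_*/n)^{1/d}$ if this is at most $h_0$, and take a single regime otherwise. All errors are bounded by Lemma~\ref{lem:dpe}, so it suffices to consider large $n$.

Let $g=\varphi$ and $A(t,y)=\nabla_xF(t,y,\varphi(t,y))$, both extended to $C_b^\infty$ functions on $[0,\infty)\times\R^d$. Put $e(t,i)=\varphi^Q(t,i)-\varphi(t,y_i)$, so that $e(T,\cdot)=0$. By \eqref{eq:dpeQ}, \eqref{eq:dpe} and Dynkin's formula,
\begin{equation}\label{eq:error}
e(t,i)=\Ex_{t,i}\int_t^T\Big\{R(s)+F\big(s,\eta(s),\varphi^Q(s,\xi(s))\big)-F\big(s,\eta(s),\varphi(s,\eta(s))\big)\Big\}ds .
\end{equation}
The first estimate in \eqref{eq:resid}, the Lipschitz continuity of $F$ and Gronwall's lemma give $\sup|e|\leq Ch^3$. Since $\hat\pi$ is Lipschitz, the strategies also differ by $O(h^3)$.

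The difference of the two values of $F$ in \eqref{eq:error} is now $Ae+O(h^6)$. By the product rule,
\[
\Gamma(0,t)e(t,\xi(t))+\int_0^t\Gamma(0,s)\big(R(s)+O(h^6)\big)ds
\]
is a martingale. Hence
\[
\sum_i\nu_ie(0,i)=\Ex_\nu\int_0^T\Gamma(0,s)R(s)ds+O(h^6)=O(h^J)+O(h^6).
\]
This gives the bounds on $\cE_0$ and $\cE_\infty$. For $z=\one$, apply the same argument to the scalar linear equation, with $A=-pr$. The term $O(h^6)$ is then absent.
\end{proof}

\subsection{Lower Bound for Arbitrary Regime-Switching Processes}\label{sec:lower}

The proof of Theorem~\ref{thm:lower} has two steps. We first show that accurate values force accurate forecasts. We then show that accurate forecasts force many regimes. In this subsection all constants are independent of the regime model, and expectations for the chain are taken under $\nu$.

Put $t_0=T/20$, and let $B_R$ be the open ball of radius $R$ about the origin. Fix $\varpi\in C_c^\infty(B_3)$ with $0\leq\varpi\leq1$ and $\varpi=1$ on $B_2$. Define
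\[
\iota(y)=(\varpi(y),\varpi(y)y)\in\R^{d+1},\qquad\rho(x,y)=|\iota(x)-\iota(y)| .
\]
The function $\rho$ is bounded, and
\begin{equation}\label{eq:rho}
\rho(x,y)\geq\tfrac14\min(1,|x-y|)\qquad\text{for }x\in B_1,\ y\in\R^d .
\end{equation}
Indeed, $\rho(x,y)=|x-y|$ if $y\in B_2$. If $y\notin B_2$, then either $\varpi(y)\leq3/4$ or $|\varpi(y)y|\geq3/2$.

Let $\cT\subset C_b^\infty(\R^d)$ be the space of polynomials of degree at most four in the components of $\iota$. Fix a finite basis $(f_l)$ of $\cT$.

\begin{definition}\label{def:pred}
A regime model has forecast error at most $\varepsilon$ if, for each $l$, there are bounded processes $e_l,k_l$, progressively measurable in the filtration of $\xi$, such that
\[
f_l(\eta(t))+e_l(t)-\int_{t_0}^t\big(\cL f_l(\eta(s))+k_l(s)\big)ds,\qquad t_0\leq t\leq9t_0,
\]
is a martingale and $\Ex\int_{t_0}^{9t_0}(e_l^2+k_l^2)dt\leq\varepsilon^2$.
\end{definition}

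\begin{lemma}\label{lem:tests}
There are a finite family $\mathfrak M$ of one-stock markets and constants $C,c_0,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\leq\varepsilon_0$, and suppose that a regime model satisfies $\max_{\mathfrak M}\cE_0\leq\varepsilon^2$ or $\max_{\mathfrak M}\cE_\infty\leq\varepsilon$. Then it has forecast error at most $C\varepsilon$, and
\begin{equation}\label{eq:occ}
\int_{4t_0}^{6t_0}\Px(\eta(t)\in B_{1/2})\,dt\geq c_0 .
\end{equation}
\end{lemma}

\begin{proof}
For each $f=f_l$ we build a market in which the factor investor holds no stock before $T/2$, because the risk premium exactly offsets the hedging demand. We then isolate what the regime investor gains by trading during that period.

Take $N=1$, $r=0$ and $\sigma=1$. After default, $\varphi=\varphi^Q=1$. Before default, with $x$ standing for $x_0$, the function \eqref{eq:H} is
\begin{equation}\label{eq:H1}
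\lambda(1-x)+\Big\{-p\pi(\mu+\lambda)x+\frac{p(1+p)}2\pi^2x+\lambda\big((1-\pi)^{-p}-1\big)\Big\}.
\end{equation}
Thus $F_0=\lambda(1-x)-G$, where $-G\leq0$ is the minimum over $\pi$ of the expression in braces. That expression is uniformly convex and vanishes at $\pi=0$, where its slope is $p(\lambda-(\mu+\lambda)x)$. Its second derivative is bounded on $|\pi|\leq1/2$. Hence, for bounded $\mu,\lambda$ and for $x$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:G}
c\big(\lambda-(\mu+\lambda)x\big)^2\leq G\leq C\big(\lambda-(\mu+\lambda)x\big)^2 .
\end{equation}

Choose a small smooth function $\kappa\geq0$, not identically zero and supported in $(T/2,T)$. Let $\bar\phi$ solve
\[
\bar\phi'=\bar\phi+\bar G,\qquad\bar\phi(T)=0,
\]
where $\bar G$ is the value of $G$ at $\lambda=1$, $x=1+\bar\phi$ and $\mu+1=1/x+\kappa(t)$. This is a smooth ordinary differential equation, whose solution is zero when $\kappa=0$. For small $\kappa$ it therefore has a solution on $[0,T]$ with $|\bar\phi|\leq1/4$. By \eqref{eq:G}, $\bar G>0$ exactly where $\kappa>0$. Consequently
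\[
\bar\phi<0\quad\text{and}\quad\bar\phi'=\bar\phi\qquad\text{on }[0,T/2].
\]

Let $\chi\in C_c^\infty(0,T/2)$ equal $1$ on $[t_0,9t_0]$. For a small fixed $\zeta>0$ define
\begin{equation}\label{eq:test}
\phi=\bar\phi\,(1+\zeta\chi f),\qquad
\lambda=1+\frac{\zeta(\chi'f+\chi\cL f)}{1+\zeta\chi f},\qquad
\mu=\frac\lambda{1+\phi}-\lambda+\kappa .
\end{equation}
We take $\zeta$ so small that $|\zeta\chi f|$, $|\phi|$ and $|\lambda-1|$ are at most $1/2$. Then (C.2) holds. On $[0,T/2]$ we have $\partial_t\phi+\cL\phi=\lambda\phi$, and \eqref{eq:G} becomes
\begin{equation}\label{eq:G2}
c(x-1-\phi)^2\leq G\leq C(x-1-\phi)^2 .
\end{equation}
On $[T/2,T]$ the coefficients do not depend on $y$, and $\phi=\bar\phi$. Hence $1+\phi$ solves the pre-default equation in \eqref{eq:dpe} on all of $[0,T]$, and $\varphi(t,y,0)=1+\phi(t,y)$ by Lemma~\ref{lem:dpe}. The two versions of the market have the same deterministic coefficients after $T/2$, so also $\varphi^Q(T/2,i,0)=1+\bar\phi(T/2)$.

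Put $\phi^Q(t)=\varphi^Q(t,\xi(t),0)-1$, and let $G(t)$ be the value of $G$ at $(t,\eta(t))$ and $x=1+\phi^Q(t)$. By \eqref{eq:dpeQ},
\begin{equation}\label{eq:mart}
\phi^Q(t)-\int_0^t\big(\lambda(s,\eta(s))\phi^Q(s)+G(s)\big)ds
\end{equation}
is a martingale. Discount it at the rate $\lambda$ and compare with the Feynman--Kac formula for $\phi$. This gives
\begin{align}\label{eq:key}
\Ex\int_0^{T/2}e^{-\int_0^t\lambda(s,\eta(s))ds}G(t)dt
={}&\phi(0,0)-\Ex\phi^Q(0)\nonumber\\
&+\bar\phi(T/2)\Big(\Ex e^{-\int_0^{T/2}\lambda(s,\eta(s))ds}-\Ex e^{-\int_0^{T/2}\lambda(s,Y(s))ds}\Big).
\end{align}
We include in $\mathfrak M$ the market \eqref{eq:test}, and also a companion market with interest rate $\lambda/p$ and otherwise constant coefficients. The first difference on the right of \eqref{eq:key} is bounded by a multiple of $\cE_0$ for the market \eqref{eq:test}. The second is bounded by a multiple of $\cE_0$ for the companion market, as one sees from its state $z=1$ and from $\lambda=1$ on $[T/2,T]$.

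Define
\[
e_l(t)=\frac{\phi^Q(t)-\phi(t,\eta(t))}{\zeta\bar\phi(t)},\qquad 0\leq t\leq T/2 .
\]
If $\max_{\mathfrak M}\cE_0\leq\varepsilon^2$, then \eqref{eq:G2} and \eqref{eq:key} give $\Ex\int_0^{T/2}e_l^2dt\leq C\varepsilon^2$. If $\max_{\mathfrak M}\cE_\infty\leq\varepsilon$, the same bound is immediate.

On $[t_0,9t_0]$ we have
\[
f(\eta)+e_l=\frac{\phi^Q}{\zeta\bar\phi}-\frac1\zeta,\qquad(\lambda-1)\phi=\zeta\bar\phi\,\cL f .
\]
By \eqref{eq:mart} and $\bar\phi'=\bar\phi$, the drift of $f(\eta)+e_l$ is therefore $\cL f(\eta)+k_l$, where
\[
k_l=(\lambda-1)e_l+\frac G{\zeta\bar\phi}.
\]
Since $e_l$ is bounded, \eqref{eq:G2} gives $|k_l|\leq C|e_l|$. This proves the bound on the forecast error.

For \eqref{eq:occ}, add one more market. Its interest rate $r\not\equiv0$ is supported in $(4t_0,6t_0)\times B_{1/2}$ and satisfies $0\leq pr\leq1$. Since $Y$ has a positive transition density, $2c_0:=1-\varphi(0,0,1)>0$. The left side of \eqref{eq:occ} is at least
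\[
\Ex\int_0^Tpr(t,\eta(t))dt\geq1-\Ex e^{-\int_0^Tpr(t,\eta(t))dt}\geq2c_0-C\varepsilon ,
\]
which is at least $c_0$ if $\varepsilon_0$ is small.
\end{proof}

\begin{lemma}\label{lem:count}
If a regime model of size at most $n$ satisfies \eqref{eq:occ} and has forecast error at most $\varepsilon>0$, then $\varepsilon\geq cn^{-3/d}$.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon^{2/3}\leq\min(1,t_0)$. Let $P=\sum_lA_lf_l$, where the $A_l$ are bounded random variables known at time $t$. For $t_0\leq t\leq t+s\leq9t_0$, Definition~\ref{def:pred} gives
\begin{align}\label{eq:dynkin}
\Ex\big[P(\eta(t+s))-P(\eta(t))\big]={}&\Ex\int_0^s\cL P(\eta(t+u))du+\sum_l\Ex\Big[A_l\int_0^sk_l(t+u)du\Big]\nonumber\\
&-\sum_l\Ex\big[A_l\big(e_l(t+s)-e_l(t)\big)\big].
\end{align}
We use this identity three times, each time with coefficients depending on $\eta(t)$, and integrate over $t$. If $|A_l|\leq1$, the two sums then contribute $O(s\varepsilon)$ and $O(\varepsilon)$.

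\emph{Step 1: second moments.} The choice $P=\rho^2(\eta(t),\cdot)$ gives
\begin{equation}\label{eq:second}
\int_{2t_0}^{8t_0}\Ex\rho^2(\eta(t),\eta(t+s))\,dt\leq C(s+\varepsilon),\qquad0\leq s\leq t_0 .
\end{equation}

\emph{Step 2: fourth moments.} From now on $s=\varepsilon^{2/3}$, so that $\varepsilon=s^{3/2}\leq s$. Take
\[
P=\rho^4(\eta(t),\cdot)=\sum_lA_l(\eta(t))f_l .
\]
Each $A_l$ is a polynomial in $\iota$, so $|A_l(x)-A_l(x')|\leq C\rho(x,x')$. Also $|\cL P|\leq C\rho^2(\eta(t),\cdot)$. Integrate \eqref{eq:dynkin} against a smooth function $\omega(t)\geq0$ that is supported in $[3t_0,7t_0]$ and equals $1$ on $[4t_0,6t_0]$. By \eqref{eq:second}, the first two terms on the right contribute $O(s^2+s\varepsilon)$. In the last term we shift the time variable, which turns it into
\[
\sum_l\int_{3t_0}^{8t_0}\Ex\Big[e_l(t)\Big(\omega(t)A_l(\eta(t))-\omega(t-s)A_l(\eta(t-s))\Big)\Big]dt .
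\]
By the Cauchy--Schwarz inequality and \eqref{eq:second}, this is $O(\varepsilon\sqrt s)=O(s^2)$. The factor $\sqrt s$ gained here is what produces the exponent three. We conclude that
\begin{equation}\label{eq:fourth}
\int_{4t_0}^{6t_0}\Ex\rho^4(\eta(t),\eta(t+s))\,dt\leq Cs^2 .
\end{equation}

\emph{Step 3: general test functions.} Let $f\in C^{2,1/2}(\R^d)$ have compact support in $B_1$, and write $\|f\|$ for its $C^{2,1/2}$ norm. Let $P_x(y)$ be the second-order Taylor polynomial of $f$ at $x$, evaluated at the point $\varpi(y)y$. Then $P_x\in\cT$, its coefficients are $O(\|f\|)$, and $P_x=0$ for $x\notin B_1$. For all $x,y\in\R^d$,
\[
|f(y)-P_x(y)|\leq C\|f\|\rho(x,y)^{5/2},\qquad|\cL P_x(y)-\cL f(x)|\leq C\|f\|\rho(x,y).
\]
To see this, note first that both bounds hold with $\min(1,|x-y|)$ in place of $\rho$. If $x$ or $y$ lies in $B_1$, apply \eqref{eq:rho}. If neither does, the left sides vanish.

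Apply \eqref{eq:dynkin} with $P=P_{\eta(t)}$. By \eqref{eq:second}, \eqref{eq:fourth} and H\"older's inequality,
\[
\Big|\int_{4t_0}^{6t_0}\Ex\big[f(\eta(t+s))-f(\eta(t))-s\cL f(\eta(t))\big]dt\Big|
\leq C\|f\|\big(s^{5/4}+s^{3/2}+\varepsilon\big)\leq C\|f\|s^{5/4}.
\]
The integral of the first two terms telescopes, and is at most $2s\|f\|_\infty$ in absolute value. Dividing by $s$, we get
\begin{equation}\label{eq:weak}
\Big|\int_{4t_0}^{6t_0}\Ex\,\cL f(\eta(t))\,dt\Big|\leq2\|f\|_\infty+C\|f\|\,\varepsilon^{1/6}.
\end{equation}

\emph{Step 4: counting the labels.} Let $\Sigma$ be the set of labels in $B_{1/2}$. It has at most $n$ points, and it is nonempty by \eqref{eq:occ}. For $0<H<1/4$ put
\[
g(y)=\big(1-{\rm dist}(y,\Sigma)/H\big)^+ .
\]
Solve $\cL\tilde f=g$ in $B_1$ with zero boundary values. We use the Schauder estimate, the $W^{2,d+1}$ estimate \cite[Theorems 3.7, 6.6, 6.14 and Lemma 9.17]{GT}, and the embedding $W^{2,d+1}\subset C^1$. They give
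\[
\|\tilde f\|_{C^{2,1/2}}\leq C\|g\|_{C^{1/2}}\leq CH^{-1/2},\qquad
\|\tilde f\|_{C^1}\leq C\|g\|_{L^{d+1}}\leq C(nH^d)^{1/(d+1)} .
\]
Let $f$ be $\tilde f$ multiplied by a fixed function in $C_c^\infty(B_1)$ that equals $1$ on $B_{3/4}$. Since $g$ is supported in $B_{3/4}$, we have $|\cL f-g|\leq C\|\tilde f\|_{C^1}$ on $\R^d$. Moreover $g\geq0$, and $g(\eta(t))=1$ whenever $\eta(t)\in B_{1/2}$. Hence \eqref{eq:occ} and \eqref{eq:weak} yield
\[
c_0\leq\int_{4t_0}^{6t_0}\Ex g(\eta(t))dt\leq C(nH^d)^{1/(d+1)}+CH^{-1/2}\varepsilon^{1/6}.
\]
Choose $H=c_1n^{-1/d}$, with $c_1<1/4$ so small that the first term on the right is at most $c_0/2$. Then $\varepsilon\geq cH^3$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\mathfrak M$ from Lemma~\ref{lem:tests}. Let $\varepsilon>0$ be any number such that $\max_{\mathfrak M}\cE_0\leq\varepsilon^2$ or $\max_{\mathfrak M}\cE_\infty\leq\varepsilon$. If $\varepsilon\leq\varepsilon_0$, Lemmas~\ref{lem:tests} and~\ref{lem:count} give $\varepsilon\geq cn^{-3/d}$. If $\varepsilon>\varepsilon_0$, this holds after decreasing $c$. Both inequalities follow.
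\end{proof}

The constants in Theorem~\ref{thm:upper} come from a compactness argument and may be large. We close with an example in which the optimal order for $\cE_\infty$ is attained with only two regimes per grid point. Let $Y$ be a one-dimensional standard Brownian motion. The regimes are pairs $(y,\varsigma)\in h\Zx\times\{-1,1\}$ with label $y$, and the chain starts from the label $0$. The transitions are
\[
(y,\varsigma)\longrightarrow
\begin{cases}
(y+\varsigma h,\ \varsigma)&\text{at rate }1/(3h^2),\\
(y-2\varsigma h,\ -\varsigma)&\text{at rate }1/(6h^2),\\
(y,\ -\varsigma)&\text{at rate }5/(18h^2).
\end{cases}
\]
For $f\in C_b^\infty(\R)$, Taylor's formula gives
\[
Qf=\frac12f''-\frac{\varsigma h}6f'''+\frac{h^2}8f''''+O(h^3),\qquad
Q(\varsigma f)=-\frac{8\varsigma}{9h^2}f+\frac2{3h}f'+O(1).
\]
Combining the two expansions, we find
\[
Q\Big(f-\frac3{16}\varsigma h^3f'''\Big)=\frac12f''+O(h^3).
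\]
Thus $\varphi-\frac3{16}\varsigma h^3\partial_y^3\varphi$ solves \eqref{eq:dpeQ} up to $O(h^3)$. Gronwall's lemma gives $\cE_\infty=O(h^3)$ in every market satisfying (C.2), and the optimal strategy is accurate to the same order.

\begin{remark}
Theorem~\ref{thm:lower} applies in particular to chains with at most $n$ regimes in total. Conversely, a truncation like the one in \cite{BLY} makes our chains finite at a logarithmic cost. Let $\tau$ be the first time at which a coordinate of $\eta$ exceeds $6\log(1/h)$ in absolute value. By \eqref{eq:cons}, the processes $\exp(\pm\eta_k(t)-Ct)$ are supermartingales, so $\Px(\tau\leq T)\leq Ch^6$. Merge all regimes outside this cube into one absorbing regime with an arbitrary label, and call the new generator $Q'$. By \eqref{eq:dpeQ}, the function
\[
\mathsf d(t)=\Ex\big[|\varphi^Q-\varphi^{Q'}|(t,\xi(t))\,1_{\{t<\tau\}}\big]
\]
satisfies $\mathsf d(t)\leq Ch^6+C\int_t^T\mathsf d(s)ds$, and hence $\mathsf d(0)\leq Ch^6$. The truncated chain has $O((h^{-1}\log(1/h))^d)$ regimes. Therefore $n\geq2$ regimes in total suffice for $\cE_0\leq Cn^{-6/d}(\log n)^6$.
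\end{remark}

\appendix
\section{Auxiliary Lemmas}\label{app}

The first lemma is a form of the decomposition of Motzkin and Wasow~\cite{MW}.

\begin{lemma}\label{lem:MW}
There are a finite set $\cV\subset\Zx^d\setminus\{0\}$ containing $\cV_0\cup2\cV_0$, a number $\alpha_0>0$, and continuous functions $\alpha_v\geq0$ on $\cA$ that satisfy \eqref{eq:MW}.
\end{lemma}

\begin{proof}
Put $\cV_1=\cV_0\cup2\cV_0$. The matrices $vv^\top$, $v\in\cV_1$, span the symmetric matrices. Choose $\alpha_0$ so that $\bar a-2\alpha_0\sum_{v\in\cV_1}vv^\top$ is positive definite for every $\bar a\in\cA$. Fix $\bar a$, write this matrix as a sum of matrices $xx^\top$, and approximate each $x$ by a rational vector. This approximates it by a nonnegative combination of matrices $vv^\top$ with $v\in\Zx^d$. The small remainder, and any small change of $\bar a$, can be absorbed linearly into the coefficients on $\cV_1$, which stay above $\alpha_0$. We obtain \eqref{eq:MW} in a neighborhood of $\bar a$. A finite partition of unity on $\cA$ completes the proof.
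\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dpe}]
Let $x$ range over a compact box in $(0,\infty)^{\cS}$. By (C.2), the Hessian of $\tilde H$ in $\pi$ is uniformly positive definite. The inequality $\tilde H(\pi)\leq\tilde H(0)$ bounds $|\pi|$ and every $(1-\pi_j)^{-p}$. Thus the minimizer is unique and stays in a compact subset of $U$. The implicit function theorem gives (i) on every such box.

Dropping the last sum in \eqref{eq:H} for a lower bound, and taking $\pi=0$ for an upper bound, we find $C_0>0$ such that
\[
-C_0x_z\leq F_z(t,y,x)\leq\sum_{j:z_j=0}\lambda_j(x_{z^j}-x_z).
\]
Put $c_\varphi=e^{-C_0T}$, and project each entry of the argument $x$ of $F$ onto $[c_\varphi,1]$. The resulting function is bounded and Lipschitz. Picard iteration gives a bounded solution $u$ of the modified equation \eqref{eq:dpeQ}, continuous in $t$. For each $z$, the process $u(t,\xi(t),z)+\int_0^tF_z\,ds$ is a martingale. Hence $u(t,\xi(t),z)-1$ is a submartingale while it is positive, and $u(t,\xi(t),z)-e^{-C_0(T-t)}$ is a supermartingale while it is negative. Both vanish at $T$. Optional stopping gives $c_\varphi\leq u\leq1$, so the projection is inactive.

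The martingale part of $u(t,\xi(t),z)$ remains a martingale in the investor's filtration and has no covariation with $W$ or $Z$. By It\^o's formula, the drift of $X^\pi(t)^{-p}u(t,\xi(t),Z(t))$ is
\[
X^\pi(t)^{-p}\big(\tilde H(\pi(t))-F_{Z(t)}\big)\geq0,
\]
with equality for the minimizing feedback, evaluated at left limits. For an admissible strategy, $\sup_{t\leq T}X^\pi(t)^{-p}$ has moments of all orders. Taking expectations shows that $u=\varphi^Q$ and that the feedback is optimal.

The same arguments apply with $Y$ in place of $\xi$. They also identify any solution of the kind described in (iii) with $\varphi$. Finally, under (C.1) the semigroup of $Y$ maps $C_b^k$ into $C_b^{k+1}$ with norm at most $C_kt^{-1/2}$ for $0<t\leq T$, by standard parabolic estimates (see \cite{Fri}). Induction on $k$ in the integral equation bounds all space derivatives of $\varphi$. Equation \eqref{eq:dpe} follows, and it bounds the time derivatives.
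\end{proof}

\end{document}
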